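\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks[1]

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\title{A note on the exact error of estimating Bass model parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

The diffusion model of \citet{bass} explains the sales of a new product by two forces, innovation and imitation, whose strengths a seller has to learn from the first sales. \citet[Theorem 1]{zhangnote} state that, after a change of parameters, the maximum likelihood estimator (MLE) has mean squared error $\mathcal O(1/n)$ given $n$ adoptions, with a constant that depends neither on the market size nor on the observation time.

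This note shows that the statement is false and replaces it with an optimal one. We determine the mean squared error of the MLE up to absolute constants, for all parameter values, market sizes, sample sizes $n\ge4$ and non-anticipating pricing policies. The upper bound holds uniformly in time. We also find the cost of conditioning on the number of adoptions, prove matching lower bounds for all estimators, and identify the leading constant.

\section{The model}

A market has $m$ potential customers, of whom $D_t$ have adopted by time $t$, with $D_0=0$. Let $\mathcal F_t$ be the history of prices and adoptions. A non-anticipating policy is a predictable price process $(r_t)$, generated by a rule that does not involve the unknown parameter $\theta=(\alpha,\beta)$. Here $\alpha>0$ and $\beta\ge0$. After $j$ adoptions, the next one occurs at rate
\[
\lambda(j,r_t)=(m-j)\,\mu_j\,x(r_t),\qquad \mu_j:=\alpha+bj,\qquad b:=\beta/m .
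\]
The market size $m$ and the price response $x(\cdot)>0$ are known. We use the formula for $\mu_j$ for all real $j\ge0$, and note that $\mu_j/j$ is decreasing.

We assume that $\Lambda_t:=\int_0^t x(r_s)\,\mathrm ds$ is finite and tends to infinity. Then the adoption times $0=t_0<t_1<\dots<t_m$ are finite. By the time-change theorem for counting processes \citep{bremaud}, under every policy the compensator increments
\[
E_j:=(m-j)\,\mu_j\,(\Lambda_{t_{j+1}}-\Lambda_{t_j}),\qquad 0\le j<m,
\]
are independent standard exponential variables. We extend them to an infinite i.i.d.\ sequence and put $S_j:=\sum_{i<j}(E_i-1)$.

The letters $C,c$ denote positive \emph{absolute} constants that may change from line to line. In particular, they do not depend on $\alpha,\beta,m,n,t$ or the policy.

\section{Estimation}

\citet{agrawal} proved an $\Omega(m^2/n^3)$ lower bound for the squared error in $\beta$ (their Lemma E.3, as quoted by \citealp{zhangnote}). They gave high-probability bounds for moment estimators under one epoch-based policy, and they questioned the likelihood-based analysis in a preprint of \citet{zhangor}. The closest upper bound is that of \citet[Theorem 3.7]{baek}. In a model without prices, and for $n\le m^{2/3}\ln^{1/3}m$, they construct estimators whose squared errors are $\mathcal O(V_\alpha\ln m)$ and $\mathcal O(V_\beta\ln m)$ with probability $1-\mathcal O(1/m)$, where
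\[
V_\alpha:=\frac{\mu_0\mu_n}{n}=\frac{\alpha^2}{n}+\frac{\alpha\beta}{m},
\qquad
V_\beta:=\frac{m^2\mu_n^2}{n^3}=\frac1n\Big(\beta+\frac{\alpha m}{n}\Big)^2 .
\]
They apply the bound for $\alpha$ when $m\alpha/\beta$ grows like a power of $m$. These two expressions are therefore due to them. We show that they are the exact orders of the mean squared error of the MLE, with no logarithm and no restriction on the range of $n\ge4$, the parameters or the policy.

Suppose that $D_t=N\ge2$. Let $Y_j:=(m-j)(\Lambda_{t_{j+1}}-\Lambda_{t_j})$ for $j<N$, and let $Y_N:=(m-N)(\Lambda_t-\Lambda_{t_N})$. Up to a term free of the parameters, the log-likelihood is
\[
\mathcal L_t(\vartheta)=\sum_{j<N}\ln\Big(\vartheta_1+\vartheta_2\frac jm\Big)-\sum_{j\le N}\Big(\vartheta_1+\vartheta_2\frac jm\Big)Y_j ,\qquad \vartheta_1>0,\ \vartheta_2\ge0 .
\]
It is strictly concave and tends to $-\infty$ as $\vartheta_1\downarrow0$ or $\|\vartheta\|\to\infty$. Hence it has a unique maximizer $\hat\theta_t=(\hat\alpha_t,\hat\beta_t)$. With $\hat\mu_j:=\hat\alpha_t+\hat\beta_tj/m$, the optimality conditions are
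\begin{equation}\label{eq:kkt}
\sum_{j<N}\frac1{\hat\mu_j}=\sum_{j\le N}Y_j,\qquad
\sum_{j<N}\frac j{\hat\mu_j}\le\sum_{j\le N}jY_j ,
\end{equation}
with equality in the second if $\hat\beta_t>0$. Put $e_j:=\mu_jY_j$, so that
\begin{equation}\label{eq:e}
e_j=E_j\quad(j<N),\qquad 0\le e_N\le E_N .
\end{equation}
Combining the conditions \eqref{eq:kkt} with weights $(\hat\alpha_t,\hat\beta_t/m)$, and then with weights $(\alpha,b)$, gives
\begin{equation}\label{eq:two}
\sum_{j\le N}\frac{\hat\mu_j}{\mu_j}\,e_j=N,\qquad
\sum_{j<N}\frac{\mu_j}{\hat\mu_j}\le\sum_{j\le N}e_j .
\end{equation}
Our main result rests on these two relations.

\begin{theorem}\label{thm:main}
There are absolute constants $C,c,L$ such that the following holds for all $\alpha>0$, $\beta\ge0$, $4\le n\le m$ and all non-anticipating policies.
\begin{enumerate}
\item[(a)] We have
\[
\E\sup_{t\ge t_n}(\hat\alpha_t-\alpha)^2\le CV_\alpha,\qquad
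\E\sup_{t\ge t_n}(\hat\beta_t-\beta)^2\le CV_\beta .
\]
\item[(b)] If $1\le z\le n/L$, then with probability at least $1-C\exp(-z/8)$, for all $t\ge t_n$,
\begin{equation}\label{eq:tail}
(\hat\alpha_t-\alpha)^2\le C(zV_\alpha+z^2b^2),\qquad (\hat\beta_t-\beta)^2\le CzV_\beta .
\end{equation}
\item[(c)] Fix $t>0$ with $q:=\PP(D_t=n)>0$, and let $\ell:=1+\ln(1/q)+\exp(-cn)/q$. Then
\[
\E\big[(\hat\alpha_t-\alpha)^2\mid D_t=n\big]\le C(\ell V_\alpha+\ell^2b^2),\qquad
\E\big[(\hat\beta_t-\beta)^2\mid D_t=n\big]\le C\ell V_\beta .
\]
If the price is a function of time only, or of cumulative sales only, the same bounds hold with $q:=\min\{\PP(D_t\le n),\PP(D_t\ge n)\}$.
\end{enumerate}
\end{theorem}

For the last two classes of policies, $\ell$ is bounded whenever $n$ lies between two fixed quantiles of $D_t$, however small $\PP(D_t=n)$ may be.

\begin{proof}
Define
\[
k_N:=N\mu_0/\mu_N,\qquad \psi_K(j):=K^{1/4}\max\{j,K\}^{3/4}.
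\]
The sequence $k_N$ is nondecreasing and $k_N/N$ is nonincreasing. Also $k_N\le N$, $bk_N\le\alpha$ and $V_\alpha=\alpha^2/k_n$. The function $\psi_K(j)$ is nondecreasing in $K$, and $\psi_K(j)/j$ is nonincreasing in $j$.

\medskip
\noindent\emph{Step 1: a deterministic bound.}
Let $D_t=N\ge4$, $\max\{1,k_N\}\le K\le N$ and $1/K\le\eps\le\eps_0$, where $\eps_0\le1/6$ is an absolute constant chosen below. Assume that
\[
|S_j|\le\eps\psi_K(j)\qquad(1\le j\le N+1).
\]
Normalize the data by
\[
\bar e:=\frac1N\sum_{j\le N}e_j,\qquad \tilde e_j:=e_j/\bar e,\qquad \tilde S_j:=\sum_{i<j}(\tilde e_i-1).
\]
By \eqref{eq:e}, $N(\bar e-1)$ lies between $S_N$ and $S_{N+1}+1$. Since $\eps K\ge1$,
\begin{equation}\label{eq:ebar}
|\bar e-1|\le 3\eps\,\psi_K(N)/N\le3\eps\le\tfrac12 .
\end{equation}
As $\tilde S_j=(S_j-j(\bar e-1))/\bar e$, it follows that $|\tilde S_j|\le8\eps\psi_K(j)$ for $j\le N$.

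Let $u_j:=\bar e\hat\mu_j/\mu_j-1>-1$. The function $j\mapsto\mu_j(u_j-u_N)$ is affine and vanishes at $N$. So there are numbers $v,d$ with
\[
u_j=v+d\,w_j,\qquad w_j:=\Big(1-\frac jN\Big)\frac{\mu_K}{\mu_j}.
\]
The weights $w_j$ decrease to $w_N=0$, and
\begin{equation}\label{eq:w}
w_j\ge\tfrac34\ \ (j\le K/4),\qquad w_j\le\tfrac13\ \ (j\ge3N/4),\qquad w_j\le 2K/j\ \ (j\ge1).
\end{equation}
The second bound uses $\mu_K\le\mu_N\le N\mu_j/j$. The third holds because $\mu_0=k_N\mu_N/N$ and $bK$ are both at most $K\mu_j/j$. We claim that
\begin{equation}\label{eq:claim}
Kd^2+Nv^2+(u_0-2)_+\tilde e_0\le
\begin{cases}C\eps K&\text{always},\\ C\eps^2K&\text{if }K=k_N .\end{cases}
\end{equation}

In the new notation, \eqref{eq:two} reads $\sum_{j\le N}u_j\tilde e_j=0$ and $\sum_{j<N}u_j/(1+u_j)\ge0$. Let $\kappa:=1/\max\{1,|v|,|d|\}$. Both relations remain true with $\kappa u_j$ in place of $u_j$, because $u/(1+\kappa u)\ge u/(1+u)$ for $u>-1$. Put
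\[
g_j:=\min\{\kappa u_j,2\},\qquad Q:=\Big(\sum_{j<N}g_j^2\Big)^{1/2}.
\]
For $u>-1$ and $g=\min\{u,2\}$ we have $u/(1+u)\le g-g^2/4$. Therefore
\[
\sum_{j\le N}g_j\tilde e_j+(\kappa u_0-2)_+\tilde e_0\le0\le\sum_{j<N}g_j-\frac{Q^2}4 .
\]
Summation by parts, with $\tilde S_N=-\tilde e_N$, gives the first inequality in
\begin{equation}\label{eq:basic}
\frac{Q^2}4+(\kappa u_0-2)_+\tilde e_0\le\sum_{j=1}^N(g_j-g_{j-1})\tilde S_j\le C\eps K\big(|g_0-g_N|+\kappa|d|\big).
\end{equation}
For the second, note that $g_j$ is monotone in $j$, so the indices $j\le K$ contribute at most $8\eps K|g_0-g_N|$. On a nonempty block $2^iK<j\le\min\{2^{i+1}K,N\}$ with $i\ge0$, the variation of $g$ is at most $\kappa|d|\,w_{\lfloor2^iK\rfloor}\le2^{2-i}\kappa|d|$, while $|\tilde S_j|\le8\eps K2^{3(i+1)/4}$. The products are summable over $i$.

Next we bound $Q$ from below. There are at least $K/4$ indices in $[0,K/4]$, so one of them, $i$, has $|g_i|\le2Q/\sqrt K$. There are at least $N/8$ indices in $[3N/4,N)$, so one of them, $l$, has $|g_l|\le3Q/\sqrt N$. Recall that $\kappa|v|,\kappa|d|\le1$. By \eqref{eq:w}, $g_l=\kappa v+\kappa d\,w_l$. Moreover $g_i=\kappa v+\kappa d\,\omega$ for some $\omega\ge3/4$: either $\omega=w_i$, or the truncation is active and $\omega\ge1$. Hence $\frac5{12}\kappa|d|\le|g_i|+|g_l|$, and
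\begin{equation}\label{eq:Q}
\kappa|d|\le \frac{12Q}{\sqrt K},\qquad \kappa|v|\le|g_l|+\kappa|d|\frac{3K}N\le\frac{39Q}{\sqrt N}.
\end{equation}

Since $|g_0-g_N|\le3$, the right side of \eqref{eq:basic} is at most $C\eps K$. Then \eqref{eq:Q} gives $\kappa^2(d^2+v^2)\le C\eps$. Choose $\eps_0$ so that this bound is less than $1$. This forces $\kappa=1$ and proves the first case of \eqref{eq:claim}.

If $K=k_N$, then $w_0\le2$, so $|g_0-g_N|\le2|d|$. The right side of \eqref{eq:basic} is then at most $C\eps\sqrt K\,Q$. Thus $Q\le C\eps\sqrt K$, and the second case follows.

\medskip
\noindent\emph{Step 2: boundary crossing.}
For $1\le z\le K$ and either sign,
\begin{equation}\label{eq:cross}
\PP\big(\pm S_j>\sqrt{z/K}\,\psi_K(j)\text{ for some }j\ge1\big)\le C\exp(-z/8).
\end{equation}
This is the usual peeling argument; see, for example, \citet{howard}. We have $\ln\E\exp(\pm\eta(E_j-1))\le\eta^2$ for $0\le\eta\le1/2$. Let block $0$ be $[1,2K]$, and let block $i\ge1$ be $(2^iK,2^{i+1}K]$. On block $i$ the boundary is at least $y_i=2^{3i/4}\sqrt{zK}$. Doob's inequality with $\eta=y_i/(2^{i+2}K)$ bounds the probability of a crossing there by $\exp(-2^{i/2}z/8)$. Summing over $i$ proves \eqref{eq:cross}.

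The bound also holds conditionally on $E_0=y$ for any $y\in[0,1]$, since then $\exp(\pm\eta(E_0-1))\le2$.

\medskip
\noindent\emph{Step 3: proof of (b).}
Fix an integer $L\ge\eps_0^{-2}$. For $1\le z\le n/L$, put $K_N:=\max\{k_N,Lz\}$ and $\eps:=\sqrt{z/K_n}$. Let $B^\pm(n,z)$ be the union of the events in \eqref{eq:cross} for $K=K_n$ and $K=n$. Suppose that neither $B^+(n,z)$ nor $B^-(n,z)$ occurs, and let $D_t=N\ge n$.

Step 1 applies with $K=K_N\ge K_n$. If $K_N\ne k_N$, then $K_N=K_n=Lz$, and $\eps=L^{-1/2}$ is an absolute constant. So in both cases
\begin{equation}\label{eq:good}
K_Nd^2+Nv^2+(u_0-2)_+\tilde e_0\le C\eps^2K_N .
\end{equation}
Thus $|d|\le C\eps$. Since $K_N/N\le K_n/n$, we also get $|v|\le C\sqrt{z/n}$. Applying \eqref{eq:ebar} with $(\sqrt{z/n},n)$ in place of $(\eps,K)$ gives $|\bar e-1|\le3\sqrt{z/n}$.

Now $\hat\mu_j-\mu_j=\mu_j(u_j+1-\bar e)/\bar e$, where $u_N=v$ and $\mu_0u_0=\alpha v+d\mu_{K_N}$. Using $\mu_{K_N}\le2\alpha+Lzb$ and $\alpha\sqrt{z/n}\le\alpha\eps\le\sqrt{zV_\alpha}$, we obtain
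\[
|\hat\mu_N-\mu_N|\le C\mu_N\sqrt{z/n},\qquad
|\hat\alpha_t-\alpha|\le C\big(\sqrt{zV_\alpha}+zb\big)\le C\mu_n\sqrt{z/n}.
\]
Finally,
\[
|\hat\beta_t-\beta|\le\frac mN\big(|\hat\mu_N-\mu_N|+|\hat\alpha_t-\alpha|\big)\le C\,\frac{m\mu_n}{n}\sqrt{z/n}=C\sqrt{zV_\beta}.
\]
Together with \eqref{eq:cross}, this proves (b).

\medskip
\noindent\emph{Step 4: proof of (a).}
With $z$ ranging over the positive integers and $\sup\emptyset=0$, define
\[
Z^\pm:=1+\sup\big\{z: B^\pm(\max\{n,Lz\},z)\text{ occurs}\big\},\qquad
G:=\max\Big\{1,\ \sup_{N\ge4}\frac{N^2}{\sum_{j<N}jE_j}\Big\},
\]
and let $Z:=\max\{Z^+,Z^-\}$. As functions of $(E_j)$, the variable $Z^+$ is nondecreasing, while $Z^-$ and $G$ are nonincreasing. Their tails satisfy
\begin{equation}\label{eq:ZG}
\PP(Z^\pm>y)\le C\exp(-y/8),\qquad \PP(G>y)\le Cy^{-3}.
\end{equation}
The first bound follows from \eqref{eq:cross}. For the second, the interval $[N/4,N)$ contains $M\ge\max\{3,N/2\}$ integers. If the $N$th ratio in $G$ exceeds $y$, the corresponding $M$ exponentials have sum below $8M/y$. This has probability at most $(8M/y)^M/M!\le(24/y)^M$. Summing over $N$ gives the bound for $y\ge48$, which suffices. Both bounds in \eqref{eq:ZG} also hold conditionally on any value of $E_0$ in $[0,1]$.

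Put $\Gamma:=1+G^2\mathbf 1\{LZ>n\}$. We claim that, for all $t\ge t_n$,
\begin{equation}\label{eq:path}
(\hat\alpha_t-\alpha)^2\le C(ZV_\alpha+Z^2b^2)\,\Gamma,\qquad(\hat\beta_t-\beta)^2\le CZV_\beta\,\Gamma .
\end{equation}
Let $N=D_t$. If $N\ge LZ$, apply Step 3 with $(\max\{n,LZ\},Z)$ in place of $(n,z)$, and use that $V_\alpha$ and $V_\beta$ decrease in $n$. If $N<LZ$, the first relation in \eqref{eq:two} and $\hat\mu_j\ge j\hat\mu_N/N$ give $\hat\mu_N\le G\mu_N$. Hence
\[
|\hat\alpha_t-\alpha|\le G(\alpha+LZb),\qquad|\hat\beta_t-\beta|\le Gm\mu_N/N\le G\sqrt{nV_\beta}.
\]
Since $\alpha^2\le nV_\alpha$ and $n<LZ$, this proves \eqref{eq:path}.

By \eqref{eq:ZG} and H\"older's inequality, $\E(ZG)^{5/2}\le C$. So \eqref{eq:path} proves (a) for $\beta$. It also proves (a) for $\alpha$ when $\alpha\ge b$, because then $b^2\le V_\alpha$.

Suppose that $\alpha<b$. Then \eqref{eq:path} gives $\hat\alpha_t\le CbZG$. We also have $\hat\alpha_t/\alpha\le6+CZ/E_0$. If $N<LZ$, this is immediate from \eqref{eq:two}. If $N\ge LZ$, it follows from $\hat\alpha_t/\alpha=(1+u_0)/\bar e$ and the last term on the left of \eqref{eq:good}, because now $k_N<1$ and $\eps^2K_N=Z$. Thus
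\[
\sup_{t\ge t_n}|\hat\alpha_t-\alpha|\le6\alpha+CZG\min\{\alpha/E_0,\,b\}.
\]
Splitting at $E_0=1$ and using the conditional form of \eqref{eq:ZG}, we bound the second moment by
\[
C\alpha^2+C\int_0^1\min\{\alpha/y,\,b\}^2\,\mathrm dy\le C\alpha b\le CV_\alpha .
\]

\medskip
\noindent\emph{Step 5: proof of (c).}
Conditioning on an event of probability $q$ multiplies the bounds \eqref{eq:ZG} by at most $1/q$. Write $\E'$ for the conditional expectation. Integrating the tails gives $\E'Z^i\le C(1+\ln(1/q))^i$ for $i=1,2$, and
\[
\E'\big[Z^2G^2\mathbf 1\{LZ>n\}\big]\le\big(\E'G^{5/2}\big)^{4/5}\big(\E'[Z^{10}\mathbf 1\{LZ>n\}]\big)^{1/5}\le C\exp(-cn)/q .
\]
With \eqref{eq:path}, this proves the assertion for general policies.

For the two special classes we may assume $n<m$, since the two definitions of $q$ agree at $n=m$. There are deterministic numbers $\lambda_j$ and $\tau$ such that, with $T_j:=E_j/\lambda_j$,
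\[
\{D_t=n\}=\Big\{\sum_{j<n}T_j\le\tau<\Sigma\Big\},\qquad \Sigma:=\sum_{j\le n}T_j .
\]
For time-only prices, take $\lambda_j=(m-j)\mu_j$ and $\tau=\Lambda_t$. For sales-only prices $r(j)$, take $\lambda_j=\lambda(j,r(j))$ and $\tau=t$.

Let $E^*$ be the sequence $(E_j)$ with $E_n$ replaced by $e_n=\lambda_n(\tau-\sum_{j<n}T_j)$. The proof of \eqref{eq:path} links the data to $(E_j)$ only through \eqref{eq:e}. So, on $\{D_t=n\}$, it holds at our fixed time $t$ with $Z$ and $G$ computed from $E^*$. Given $D_t=n$, the vector $(E^*_j/\lambda_j)_{j\le n}$ has density proportional to $\exp(-\sum_j\lambda_js_j)$ on the simplex $\sum_js_j=\tau$. The later coordinates are independent of it. Hence the conditional law of $E^*$ is the law of $(E_j)$ given $\Sigma=\tau$.

We now use the theorem of \citet{efron}; see also \citet[Theorem 6.1]{saumard}. It says that a vector of independent variables with log-concave densities, conditioned on its sum, is stochastically increasing in the value of that sum. For an increasing event $F$, it yields
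\[
\PP(F\mid\Sigma=\tau)\le\PP(F\mid\Sigma>\tau)\le\PP(F)/\PP(D_t\le n).
\]
For a decreasing event, it likewise yields $\PP(F\mid\Sigma=\tau)\le\PP(F)/\PP(D_t>n)$. The variables $Z^+,Z^-,G$ are monotone, so the argument for general policies applies with
\[
q':=\min\{\PP(D_t\le n),\PP(D_t>n)\}
\]
in place of $q$. At least one of $q'$ and $\PP(D_t=n)$ is no smaller than half of $\min\{\PP(D_t\le n),\PP(D_t\ge n)\}$. This completes the proof.
\end{proof}

The factor $\ln(1/q)$ in (c) is needed even at a constant price. Fix $\theta$ and $z\ge1$, and choose $t$ so that $m\alpha\Lambda_t=n-z\sqrt n>0$. On $\{D_t=n\}$, relation \eqref{eq:two} gives $\hat\mu_n\ge n/(m\Lambda_t)\ge\alpha(1+z/\sqrt n)$. For large $m$, therefore,
\[
\frac{(\hat\alpha_t-\alpha)^2}{V_\alpha}+\frac{(\hat\beta_t-\beta)^2}{V_\beta}\ge\frac{n(\hat\mu_n-\mu_n)^2}{2\mu_n^2}\ge\frac{z^2}3 .
\]
As $m\to\infty$, $D_t$ converges in law to a Poisson variable with mean $n-z\sqrt n$. Letting $n\to\infty$ next, the smaller tail probability $q$ tends to the standard normal tail at $z$. So $\ell$ is of order $z^2$.

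The restriction on the policy in the last sentence of (c) cannot be dropped. Suppose that $x(\cdot)$ takes all positive values and $n<m$, and let $M>\beta$. Start with $x=1/\eta$. Switch permanently to $x=\eta$ at $t_1$ if $E_0>\ln2$, and otherwise at $t_n$ if $\hat\beta_{t_n}>M$. (The first condition is a fixed threshold on $Y_0$.) The second switch has a positive probability that does not depend on $\eta$. As $\eta\downarrow0$, both tail probabilities have limits at least $1/2$. By Fatou's lemma, the conditional mean squared error of $\hat\beta_t$ has lower limit at least $(M-\beta)^2$, which is arbitrarily large.

The estimators of \citet{baek} do not need the value of $m$, and in their range neither does (b). Fit the rate $(a+\beta j)x(r)$ at time $t_n$, where $a=m\alpha$. This replaces $E_j$ by $E_j/(1-j/m)$ for $j<n$, and we set the later terms equal to $1$. If $1\le z\le n/(16L)$ and $n^3\le zm^2$, the new centered partial sums are at most $2|S_j|+2\sqrt{zj}$ in absolute value for $j\le n$. Also $\sqrt{zj}\le\sqrt{z/K}\,\psi_K(j)$. Apply \eqref{eq:cross} with $K=\max\{k_n,16Lz\}$ and with $K=n$, and then Step 3 at level $16z$. This gives \eqref{eq:tail} at $t=t_n$ with probability at least $1-C\exp(-z/8)$. Their range and confidence level correspond to $z$ of order $\ln m$.

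\medskip
We turn to lower bounds. The next result shows that Theorem~\ref{thm:main}(a) is attained at every parameter value. It also shows that an estimator with the same uniform guarantee cannot have a smaller order of error anywhere.

\begin{theorem}\label{thm:lower}
Fix $4\le n\le m$ and a policy, and let $\gamma$ stand for $\alpha$ or $\beta$. For an $\mathcal F_{t_n}$-measurable estimator $\tilde\gamma$, put $R(\theta):=\E_\theta(\tilde\gamma-\gamma)^2/V_\gamma(\theta)$.
\begin{enumerate}
\item[(a)] Every estimator has $\sup_\theta R(\theta)\ge1/49$.
\item[(b)] If $\sup_\theta R(\theta)\le A$ with $1\le A\le n/8$, then $\inf_\theta R(\theta)\ge c_A$, where $c_A>0$ depends only on $A$.
\item[(c)] The MLE at time $t_n$ has $c\le R(\theta)\le C$ for every $\theta$.
\end{enumerate}
\end{theorem}

\begin{proof}
We follow the constrained risk argument of \citet{brownlow}. Let $\Delta:=\max\{\sqrt{V_\alpha},b\}$ if $\gamma=\alpha$, and $\Delta:=\sqrt{V_\beta}$ if $\gamma=\beta$. For $h\ge1$, obtain $\theta_h$ from $\theta$ by adding $h\Delta$ to $\gamma$. This multiplies each $\mu_j$ by a factor $1+\delta_j\ge1$. The likelihood ratio on $\mathcal F_{t_n}$ is $\rho=\prod_{j<n}(1+\delta_j)\exp(-\delta_jE_j)$, so
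\[
\E_\theta\rho^2=\prod_{j<n}\frac{(1+\delta_j)^2}{1+2\delta_j}\le(1+\delta_0)\exp\Big(\sum_{1\le j<n}\delta_j^2\Big).
\]
In both cases we claim that
\begin{equation}\label{eq:lr}
V_\gamma(\theta)\,\E_\theta\rho^2\le3h\exp(2h^2)\Delta^2,\qquad V_\gamma(\theta_h)\le(4h+h^2/n)\Delta^2 .
\end{equation}
For $\gamma=\beta$, this follows from $\delta_0=0$, $\delta_j\le h/\sqrt n$ and $V_\beta(\theta_h)=(1+h/\sqrt n)^2\Delta^2$. For $\gamma=\alpha$, we have $\delta_j=h\Delta/\mu_j$ and
\begin{equation}\label{eq:sum}
\sum_{1\le j<n}\mu_j^{-2}\le\int_0^n\mu_y^{-2}\,\mathrm dy=\frac1{V_\alpha},\qquad b^2\sum_{1\le j<n}\mu_j^{-2}\le2 .
\end{equation}
Hence $\sum_{1\le j<n}\delta_j^2\le2h^2$. Since $\alpha/n\le\Delta$, the claim then follows from
\[
V_\alpha(1+\delta_0)=V_\alpha+h\Delta\Big(\frac\alpha n+b\Big),\qquad
V_\alpha(\theta_h)=V_\alpha+h\Delta\Big(\frac{2\alpha}n+b\Big)+\frac{h^2\Delta^2}n .
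\]

Now $h\Delta\le\E_{\theta_h}|\tilde\gamma-\gamma-h\Delta|+\E_\theta[\rho\,|\tilde\gamma-\gamma|]$. The Cauchy--Schwarz inequality and \eqref{eq:lr} give
\begin{equation}\label{eq:twopoint}
h\le\sqrt{(4h+h^2/n)R(\theta_h)}+\exp(h^2)\sqrt{3hR(\theta)} .
\end{equation}
Taking $h=1$ proves (a), since $\sqrt5+\sqrt3\exp(1)<7$. In (b), take $h=32A$. The first term on the right is then at most $h/2$, so $R(\theta)\ge h\exp(-2h^2)/12$.

Theorem~\ref{thm:main}(a) and part (b) prove (c) for all $n$ above an absolute constant. For the remaining $n$, a lower bound with a constant $c_n>0$ depending only on $n$ suffices. We use that $\PP(Y_j\le\eta/\mu_n)\ge\eta\mu_j/(2\mu_n)$ for $0<\eta\le1$ and $j<n$, and that $\mu_j/\mu_n\ge1/n$ for $j\ge1$.

With probability at least $c_n\mu_0/\mu_n$, all $Y_j$ are at most $1/(2n\mu_n)$. Then \eqref{eq:kkt} gives $\hat\alpha_{t_n}\ge2\mu_n$. So the mean squared error of $\hat\alpha_{t_n}$ is at least $c_n\mu_0\mu_n\ge c_nV_\alpha$.

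With probability at least $c_n\eta^{n-1}$, we have $Y_0\ge1/\mu_n$ and $Y_j\le\eta/\mu_n$ for all $j\ge1$. Then $\hat\alpha_{t_n}\le n\mu_n$ by \eqref{eq:two}, and $\hat\mu_1\ge\mu_n/(n^2\eta)$ by \eqref{eq:kkt}. Thus
\begin{equation}\label{eq:heavy}
\hat\beta_{t_n}\ge m\mu_n\Big(\frac1{n^2\eta}-n\Big).
\end{equation}
For $\eta=1/(n^2(n+2))$, the squared error on this event is at least $m^2\mu_n^2\ge V_\beta$.
\end{proof}

Letting $\eta\downarrow0$ in \eqref{eq:heavy}, which is valid for all $n\ge2$, shows that $\PP(\hat\beta_{t_n}>y)$ is at least of order $y^{-(n-1)}$. The mean squared error is therefore infinite for $n=2,3$, and the condition $n\ge4$ is exact.

\medskip
The Fisher information gives the leading constant. Define
\[
\phi_j:=\frac1{\mu_j}\binom{1}{j/m},\qquad I:=\sum_{j<n}\phi_j\phi_j^\top,\qquad
\nu:=\min\Big\{\frac{\alpha^2}{V_\alpha},\frac{\beta^2}{V_\beta}\Big\}.
\]
By Theorem~\ref{thm:lower}(c), $\nu$ is large exactly when the MLE has small relative mean squared error in both coordinates. Efficiency needs nothing more.

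\begin{theorem}\label{thm:const}
There is an absolute constant $\nu_0$ such that the following holds under every policy whenever $\nu\ge\nu_0$. For $a\in\mathbb R^2\setminus\{0\}$ and $\sigma^2:=a^\top I^{-1}a$,
\[
\Big|\E\big(a^\top(\hat\theta_{t_n}-\theta)\big)^2-\sigma^2\Big|\le C\nu^{-1/2}\sigma^2 .
\]
Moreover, every $\mathcal F_{t_n}$-measurable estimator $\tilde\theta$ satisfies
\[
\sup_{\|I^{1/2}(\vartheta-\theta)\|\le\nu^{1/6}}\E_\vartheta\big(a^\top(\tilde\theta-\vartheta)\big)^2\ge(1-C\nu^{-1/3})\,\sigma^2 .
\]
\end{theorem}

\begin{proof}
We drop the subscript $t_n$. Note that $1\le\nu\le k_n\le n$ and $b^2\le\alpha^2/k_n^2\le V_\alpha/\nu$. By \eqref{eq:sum}, $I_{11}\le2/V_\alpha$. Since $j/\mu_j\le n/\mu_n$, we have $I_{22}\le1/V_\beta$. Let $y_j:=\phi_j^\top(\hat\theta-\theta)=\hat\mu_j/\mu_j-1$ for $j<n$. Then \eqref{eq:path} gives
\[
\|y\|^2=\|I^{1/2}(\hat\theta-\theta)\|^2\le C(Z+Z^2/\nu)\,\Gamma .
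\]
The vector $\zeta:=I^{-1/2}\sum_{j<n}\phi_j(1-E_j)$ has mean zero and identity covariance, and $\E\|\zeta\|^4\le C$. Put $W:=I^{1/2}(\hat\theta-\theta)-\zeta$.

Let $F:=\{Z\le c_1\nu\}$ for a small absolute constant $c_1\le1/L$. On $F$ we have $\Gamma=1$. By \eqref{eq:path}, the relative errors of $\hat\alpha$ and $\hat\beta$ are then at most $C\sqrt{Z/\nu}\le1/2$. The same bound holds for each $|y_j|$, since $y_j$ is a weighted average of the two relative errors. In particular $\hat\beta>0$, so \eqref{eq:kkt} says that $\sum_{j<n}\phi_j\big(1/(1+y_j)-E_j\big)=0$. Equivalently,
\[
W=\sum_{j<n}I^{-1/2}\phi_j\,\frac{y_j^2}{1+y_j}.
\]
The matrix with columns $I^{-1/2}\phi_j$ has operator norm $1$. Hence, on $F$,
\[
\|W\|\le2\|y\|\max_j|y_j|\le CZ/\sqrt\nu .
\]
Also $\E\|W\|^{5/2}\le C$ and $\PP(F^c)\le C\exp(-c\nu)$. By H\"older's inequality, $\E\|W\|^2\le C/\nu$. The first assertion follows from the triangle inequality in $L^2$.

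The first assertion and Theorem~\ref{thm:main}(a) imply $(I^{-1})_{11}\le CV_\alpha$ and $(I^{-1})_{22}\le CV_\beta$. Consider $\vartheta_s:=\theta+sI^{-1}a/\sigma$ for $|s|\le\nu^{1/6}$. We have $\|I^{1/2}(\vartheta_s-\theta)\|=|s|$ and $a^\top\vartheta_s=a^\top\theta+s\sigma$. Each coordinate of $\vartheta_s$ differs from that of $\theta$ by a relative amount at most $C\nu^{-1/3}$. So $\vartheta_s$ is admissible, and the Fisher information for $s$ is at most $1+C\nu^{-1/3}$.

The van Trees inequality \citep{gill} bounds the Bayes mean squared error for $s$ from below by the reciprocal of the sum of the average Fisher information and the information of the prior. The squared-cosine prior on $[-\nu^{1/6},\nu^{1/6}]$ vanishes at the endpoints, as required, and has information $\pi^2\nu^{-1/3}$. This gives the second assertion.
\end{proof}

For example, fix $\alpha,\beta>0$ and let $m^{2/3}\ll n\ll m$. Then $\nu\to\infty$ and $\mu_j\to\alpha$ uniformly in $j\le n$. Inverting $I$ gives, under every policy,
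\[
\E(\hat\alpha_{t_n}-\alpha)^2\sim\frac{4\alpha^2}{n},\qquad
\E(\hat\beta_{t_n}-\beta)^2\sim\frac{12\,\alpha^2m^2}{n^3}.
\]

We close with the parameters $\alpha'=\alpha-\beta$ and $\beta'=\beta/(\alpha-\beta)$ of \citet{zhangnote}. On the event $\{0<\hat\beta_t<\hat\alpha_t\}$, their estimator is the image of $\hat\theta_t$ under this map. Their Theorem 1 bounds its conditional mean squared error by a constant over $n+1$. That error is in fact infinite.

\begin{proposition}
Let the price be constant, $\alpha>\beta>0$, $2\le n<m$ and $t>0$. Then
\[
\E\big[\hat\beta_t'\,\mathbf 1\{0<\hat\beta_t<\hat\alpha_t\}\mid D_t=n\big]=\infty .
\]
\end{proposition}

\begin{proof}
Condition on $D_t=n$. By the density found in Step 5, the normalized vector $(Y_j/\sum_iY_i)_{j\le n}$ has a density bounded away from zero on the standard simplex. Hence $U:=\sum_jjY_j/\sum_jY_j$ has a density bounded away from zero on compact subsets of $(0,n)$.

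For $s>0$, let $J(s)$ be the mean of $j\in\{0,\dots,n-1\}$ under weights proportional to $1/(m+sj)$. Then $0<J(s)<n$ and $J'(s)=-\operatorname{Cov}\big(j,\,j/(m+sj)\big)<0$. If $U=J(s)$, both conditions in \eqref{eq:kkt} hold with equality at
\[
\hat\alpha_t=\frac{\sum_{j<n}(1+sj/m)^{-1}}{\sum_{j\le n}Y_j},\qquad\hat\beta_t=s\hat\alpha_t .
\]
So $\hat\beta_t/\hat\alpha_t$ has a density bounded away from zero on $[1/2,1]$. Since $\hat\beta'_t=s/(1-s)$ is not integrable there, the result follows.
\end{proof}

Truncating the estimator removes this divergence, but it does not restore the rate $1/n$. Suppose that $\theta$ is known to lie in a compact convex set $\Theta\subset\{\alpha>\beta>0\}$ with nonempty interior. Project $\hat\theta_t$ onto $\Theta$ before transforming it. For bounded $\ell$, Theorem~\ref{thm:main}(c) gives conditional mean squared error $\mathcal O(m^2/n^3)$ for $(\alpha',\beta')$. On the other hand, apply \eqref{eq:twopoint} with $h=1$ to $\alpha-\tilde\alpha'$ as an estimator of $\beta$. It shows that, for $n\gg m^{2/3}$, no estimator $\tilde\alpha'$ based on $n$ adoptions has a smaller worst-case order over $\Theta$. This agrees with \citet{agrawal}.

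The argument of \citet{zhangnote} varies one coordinate while holding the other at its true value. It therefore measures the reciprocal of a diagonal entry of the information matrix, whereas the error is governed by the diagonal of the inverse. A rate $1/n$ that is free of $m$ does hold for the hazards of the states already visited: Theorem~\ref{thm:main}(a) gives
\[
\E\sup_{t\ge t_n}\max_{j\le n}(\hat\mu_j-\mu_j)^2\le C\,\frac{(\alpha+\beta)^2}{n}.
\]
The extra factor $(m/n)^2$ for $\beta$ is the cost of extrapolating from those states to the whole market.

\end{document}
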